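# Planar Weber Problems with Barriers Need Linear Programs of Nearly Quadratic Size for Every Block Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weber problem asks for a point of the plane that minimizes the weighted sum of the distances to $M$ existing facilities. For a fixed block norm it is a linear program with $O(M)$ inequalities. If travel is obstructed by pairwise disjoint convex polygonal barriers with $P$ extreme points, convexity is lost. Hamacher and Klamroth solve this problem by enumerating $O(n^2)$ grid points, where $n=M+P$.

We show that no linear formulation can lower this exponent. Here a linear formulation is a linear program that gives the exact optimal value for all positive weights, with the weights entering only the objective function, and linearly. For every block norm, including the Manhattan metric, there are barriers and facilities for which every such program has at least $n^{2-o(1)}$ inequalities.

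The bound is unconditional. It also holds for dynamic programs built from sums and minima. For general algorithms and rational block norms we give a reduction from the orthogonal vectors problem.

## 1 Introduction

A common way to solve a continuous location problem is to replace the plane by a finite set of candidates. Durier and Michelot 1985 [5] did so for the Weber problem with polyhedral gauges. For travel around barriers, Larson and Sadiq 1983 [10] and Batta, Ghose and Palekar 1989 [2] treated the Manhattan metric $l_1$. Hamacher and Klamroth 2000 [7] treated all block norms. For $M$ existing facilities, convex barriers with $P$ extreme points and a norm with $\delta$ fundamental directions, they obtained a grid with $O((M+P)^2\delta^2)$ points, one of which is optimal.

Dearing, Klamroth and Segars 2005 [4] later gave a polynomial decomposition for more general objective functions. Kusakari and Nishizeki 2003 [8] solved the $l_1$ problem among axis-parallel rectangles in time nearly linear in input and output when $M$ is fixed.

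The size of a grid says little about the difficulty of a problem. Without barriers the grid is already quadratic in $M$, yet the problem is a linear program with $O(M\delta)$ inequalities (Ward and Wendell 1985 [12]). One may therefore hope that auxiliary variables also compress the grid of the barrier problem. We know of no earlier superlinear lower bound that excludes this.

We prove that the hope fails for every block norm. With $n=M+P$, exact linear formulations need $n^{2-o(1)}$ inequalities in the worst case. For a fixed norm, listing the grid points of [7] is thus optimal among linear formulations up to a factor $n^{o(1)}$.

The proof uses the factorization argument of Yannakakis 1991 [14] and a matrix found by Kwan, Sauermann and Zhao 2022 [9]. The new part is geometric: every matrix of low rank can be written into the objective function of a small barrier problem. Writing matrices into planar distances is an idea known for weighted planar graphs, from Gavoille, Peleg, Pérennes and Raz 2004 [6] and Abboud and Dahlgaard 2016 [1]. Those graphs spend a vertex on each matrix entry. Here $n^{2-o(1)}$ entries have to be produced by $n$ objects.

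Section 2 defines linear formulations and collects the tools. Section 3 contains the construction, and Section 4 derives the lower bounds. In the classification used in [7], the problem studied is $1/P/\mathcal B/\gamma_{\mathcal B}/\sum$.

## 2 Linear formulations of barrier problems

A block norm $\gamma$ is a norm on $\mathbb R^2$ whose unit ball is a polygon. Its $\delta$ extreme points are the fundamental directions. A *configuration* consists of

- a finite set $\mathcal B$ of pairwise disjoint compact convex polygons with $P$ extreme points in total, and
- existing facilities $Ex_1,\dots,Ex_M$ in the feasible region $F=\mathbb R^2\setminus\operatorname{int}(\mathcal B)$.

A path is *permitted* if it lies in $F$. The distance $\gamma_{\mathcal B}(X,Y)$ is the least $\gamma$-length of a permitted path from $X$ to $Y$. For positive weights $w\in\mathbb R^M$ let

$$f_w(X)=\sum_{m=1}^M w_m\gamma_{\mathcal B}(X,Ex_m),\qquad z^*(w)=\min_{X\in F}f_w(X).$$

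A *linear formulation of size $s$* of a configuration is a polyhedron $\Pi$, given by $s$ inequalities and any number of equations and variables, together with an affine map $\pi$ into $\mathbb R^M$, such that

$$z^*(w)=\min_{v\in\Pi}\langle w,\pi(v)\rangle\qquad\text{for all positive }w.$$

Both $\Pi$ and $\pi$ may depend on the configuration in any way.

Theorem 1 of [7] provides a set of $O((M+P)^2\delta^2)$ grid points, independent of $w$, that always contains an optimal location. Convex combinations of their distance vectors give a linear formulation of that size.

The *nonnegative rank* $\operatorname{rank}_+S$ is the least number of nonnegative rank-one matrices with sum $S$. The following lemma adapts the argument of [14].

**Lemma 1** *If a configuration has a linear formulation of size $s$, then every finite matrix with entries $f_w(X)-z^*(w)$, indexed by points $X\in F$ and positive weight vectors $w$, has nonnegative rank at most $s+M$.*

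**Proof:** Let $u(X)\in\mathbb R^M$ be the vector of distances from $X$ to the existing facilities. We claim that $\pi(v_X)\le u(X)$ for some $v_X\in\Pi$. Otherwise $u(X)$ can be separated from the polyhedron $\pi(\Pi)+\mathbb R^M_+$, so some $w\ge0$ satisfies $\langle w,u(X)\rangle<\inf_\Pi\langle w,\pi\rangle$. Since $\langle\mathbf 1,\pi\rangle\ge z^*(\mathbf 1)\ge0$ on $\Pi$, small $\varepsilon>0$ would give

$$z^*(w+\varepsilon\mathbf 1)\ge\inf_\Pi\langle w,\pi\rangle>f_{w+\varepsilon\mathbf 1}(X),$$

which is impossible.

Let $\operatorname{sl}(v)\in\mathbb R^s_+$ be the vector of slacks of $v\in\Pi$. By linear programming duality there is $\mu(w)\in\mathbb R^s_+$ with $\langle w,\pi(v)\rangle-z^*(w)=\langle\mu(w),\operatorname{sl}(v)\rangle$ on $\Pi$. Hence

$$f_w(X)-z^*(w)=\langle w,u(X)-\pi(v_X)\rangle+\langle\mu(w),\operatorname{sl}(v_X)\rangle .$$

This is a nonnegative factorization with $M+s$ terms. □

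**Lemma 2** (Kwan, Sauermann and Zhao [9], Theorem 3.1 and the estimate following it) *For all large $p$ there is a nonnegative $p\times p$ matrix $S$ with*

$$\operatorname{rank}_+S\,/\operatorname{rank}S\ \ge\ p\cdot2^{-O(\sqrt{\log p}\,\log\log p)} .$$

Finally, every block norm agrees with $l_1$ near a fundamental direction, in suitable coordinates.

**Lemma 3** *For every block norm $\gamma$ there are linear coordinates $(x,y)$ and an integer $c\ge1$ such that*

$$\gamma(x,y)\ge|x|+|y|,\quad\text{with equality if }|x|\ge c|y|.\tag{1}$$

**Proof:** Choose an extreme point of the unit ball. Let $\ell_+,\ell_-$ be the linear forms equal to $1$ on the two edges that meet there, and put $x=(\ell_++\ell_-)/2$ and $y=(\ell_+-\ell_-)/2$. Then $\gamma\ge\max\{|\ell_+|,|\ell_-|\}=|x|+|y|$, with equality in a neighborhood of the chosen point $(1,0)$. Homogeneity and symmetry give (1). □

We use these coordinates from now on. A segment is *flat* if its direction satisfies $|x|\ge c|y|$. The length of any path is at least its horizontal plus its vertical variation, with equality for paths made of flat segments.

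## 3 Barrier problems with prescribed objective values

Given vectors $a_i$ and $b_j$, we want the products $\langle a_i,b_j\rangle$ to appear as objective values in a thin rectangle $R$. The barriers will store the $a_i$, and the weights will store the $b_j$.

Most facilities will have two routes to $R$. The first arrives from the left through a row of barriers, which imprints a pattern on the distance as a function of $y$. The second arrives from the right and carries no pattern. As $x$ increases, the facilities change to the second route one group at a time. Each column of $R$ therefore sees its own combination of the patterns.

We begin with the patterns. Fix $K\ge1$. The numbers $k\in\{\pm1,\dots,\pm K\}$ are called *types*, and the numbers $\lambda\in\{-K,\dots,K\}$ are called *labels*. For $k>0$ define

$$\sigma_k(\lambda)=\begin{cases}+1&\lambda\ge k\\-1&\lambda<k,\end{cases}\qquad\sigma_{-k}(\lambda)=\begin{cases}+1&\lambda>-k\\-1&\lambda\le-k.\end{cases}$$

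All these functions are nondecreasing in $\lambda$.

**Lemma 4** *Let $D\ge K+1$ and $0<\eta\le1$. Let $\Lambda$ be a step function from $[0,\eta]$ to the labels, with $L$ steps. There are open intervals $J_1,\dots,J_\nu\subset[-D,2D]$, $\nu\le2K(L+1)$, such that for every type $k$ and every $y\in[0,\eta]$ the quantity*

$$A_k(y)=\min\Big\{\sum_{t=0}^{\nu}|o_{t+1}-o_t|\ :\ o_0=k,\ o_{\nu+1}=y,\ o_t\notin J_t\ (1\le t\le\nu)\Big\}$$

*satisfies*

$$A_k(y)=2D+k+\int_0^y\sigma_k(\Lambda(y'))\,dy'.\tag{2}$$

*The minimum is attained with all $o_t\in[-D,2D]$.*

**Proof:** For a 1-Lipschitz function $A$ and an interval $J=(u,u')$ put $A^J(y)=\min_{o\notin J}(A(o)+|y-o|)$. This function is again 1-Lipschitz. It equals $A$ outside $J$, and on $J$ it equals

$$\min\{A(u)+y-u,\ A(u')+u'-y\}.$$

The function $A_k$ arises from $|y-k|$ by applying this operation for $J_1,\dots,J_\nu$ in turn.

Say that a labeling of $[-D,2D]$ *describes* a family of functions, one for each type, if the function of type $k$ has slope $\sigma_k(\lambda)$ wherever the label is $\lambda$. The initial family $|y-k|$ is described by a nondecreasing labeling. In it, label $K$ occupies length $2D-K\ge D+1$, and every other label occupies length at least $1$.

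Suppose that $J$ consists of a piece of length $l$ with label $\lambda$, followed by a piece of length $l'$ with label $\lambda'>\lambda$. If $\sigma_k(\lambda)=\sigma_k(\lambda')$, the operation does not change the function of type $k$. Otherwise this function falls for length $l$ and then rises for length $l'$. After the operation it rises for length $l'$ and then falls for length $l$. So the new family is described by the labeling in which the two pieces are exchanged.

We use such exchanges to produce label $K$ on $[-D,0]$, followed by $\Lambda$ on $[0,\eta]$. We work upward from $-D$ and keep the unfinished part nondecreasing. To append a step of label $\lambda$ and length $l$, take the lowest piece of that label and length in the unfinished part. Exchange it successively with the at most $2K$ runs of smaller labels below it in that part. Since $\eta\le1$, no label runs out.

There are $L+1$ steps, which gives the bound on $\nu$. The value $D+k$ at $-D$ never changes, and $\sigma_k(K)=1$ for all $k$. This proves (2). Finally, moving each $o_t$ to the nearest point of $[-D,2D]$ preserves feasibility and does not increase the sum. □

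Now let $a_1,\dots,a_p\in[-1,1]^r$ and an integer $q\ge1$ be given. Put $a_0=0$, $K=2r+2$ and $\tau=1/(8crp)$.

A *move* $(\lambda,t)$, with $1\le\lambda\le K$ and $t\ge0$, is an interval of length $\tau t$ with label $\lambda$ followed by an interval of the same length with label $-\lambda$. For $i=1,\dots,p$, *block* $i$ consists of the following moves:

- first $(2r+1,\,r)$;
- then, for $l=1,\dots,r$ and $t=a_{i,l}-a_{i-1,l}$, the move $(l,t)$ if $t\ge0$ and the move $(r+l,-t)$ otherwise;
- last $(2r+2,\,r)$.

Lay the blocks end to end from $y_0=0$, and let $y_i$ be the end of block $i$. This defines a step function $\Lambda$ with at most $2p(r+2)$ steps on $[0,\eta]$, where $\eta=y_p\le8rp\tau=1/c$.

**Construction of the configuration:**

1. *Parameters.* Put
$$\rho=4q+1,\quad x_3=\rho+c(\rho+1),\quad D=x_3+2K,\quad T=6D,\quad\Delta=2cT.$$
Take $J_1,\dots,J_\nu$ from Lemma 4, and put
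$$x_2=-\Delta,\quad x_1=-2\Delta,\quad\xi_t=x_1-2\Delta(\nu+1-t)\ \ (0\le t\le\nu),$$
$$x_0=2\xi_0,\quad\zeta_k=x_0-4\Delta(K+1-|k|).$$

2. *Barriers.* From left to right, take
   - the rectangles $V_k=[\zeta_k-1,\zeta_k+1]\times[k,T]$ for $k=1,\dots,K$;
   - the triangle $H=\operatorname{conv}\{(x_0,K),(x_0,T),(x_2,T)\}$;
   - the rectangles $G_t=[\xi_t-1,\xi_t+1]\times\overline{J_t}$ for $t=1,\dots,\nu$;
   - the triangle $U=\operatorname{conv}\{(x_1,\rho),(x_1,\rho+1),(x_3,\rho)\}$.

   Add the mirror images $V_{-k}$, $H'$ and $U'$ of $V_k$, $H$ and $U$ in the $x$-axis.

3. *Remote facilities.* For $j=0,\dots,q$ put $\theta_j=4j+2$. For each type $k$ place a facility at
$$E_{k,j}=(\zeta_k-2\Delta,\ \operatorname{sgn}(k)\,h_{k,j}),\qquad h_{k,j}=T-D+x_3-\theta_j+\tfrac12(|k|-k).$$

4. *Local facilities.* For $j=0,\dots,q$ place facilities at $(\theta_j-1,0)$ and $(\theta_j+1,\eta)$.

5. *Anchors.* Place facilities at the opposite corners $(3,0)$ and $(4q+1,\eta)$ of the rectangle $R=[3,4q+1]\times[0,\eta]$.

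The triangles $H$ and $H'$ bound a funnel that opens to the right. Over $[\xi_0,x_2]$ its half-width is at least $T/2=3D$. It therefore contains the rectangles $G_t$, and the parts of $U,U'$ left of $x_2$, in its interior. Hence the barriers are pairwise disjoint.

The triangles $U$ and $U'$ bound the channel $Q=[x_1,x_3]\times[-\rho,\rho]\subset F$. The channel contains the local facilities and all points within $l_1$-distance $4q$ of $R$. Moreover,

$$5D\le h_{k,j}\le T-K,\qquad M=(2K+2)(q+1)+2=O(qr),\qquad P=O(pr^2).\tag{3}$$

For $y\in[0,\eta]$ define

$$e_k(y)=\int_0^y\big(\sigma_k(\Lambda(y'))+\operatorname{sgn}(k)\big)\,dy'.$$

For $k>0$, the function $e_k$ has slope $2$ on labels $\ge k$, and $e_{-k}$ has slope $-2$ on labels $\le-k$. All other slopes are $0$. In particular $|e_k|\le2$ for every type.

**Lemma 5** *There are constants $C_{k,j}$ such that, for all $X=(x,y)\in R$ and every norm $\gamma$ satisfying (1),*

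$$\gamma_{\mathcal B}(E_{k,j},X)=C_{k,j}-\operatorname{sgn}(k)\,y+\min\{x-\theta_j+e_k(y),\ \theta_j-x\}.$$

**Proof:** Write $h=h_{k,j}$ and $x_E=\zeta_k-2\Delta$. We show that the distance is the smaller of

$$d_1=(x-x_E)+(h-|k|+A_k(y)),$$
$$d_2=(2x_3-x-x_E)+(2T-h-\operatorname{sgn}(k)\,y).$$

By (2) and the choice of $h$, these agree at the point $(\theta_j,0)$. Taking their common value there as $C_{k,j}$ then gives the formula.

We treat $k>0$. For $k<0$ the argument is reflected. This is legitimate because the rectangles $G_t$ enter only through Lemma 4, all other barriers are placed symmetrically, and otherwise we use only $|y|\le1$.

*Upper bounds.* A segment between heights in $[-T,T]$ is flat if its horizontal extent is at least $\Delta$.

For the first route, take heights $o_t\in[-D,2D]$ attaining $A_k(y)$. Go from $E_{k,j}$ to $(\zeta_k-1,k)$ and then horizontally to $(\xi_0,k)$. This is permitted, since the rectangles $V_{k'}$ further to the right have $|k'|>k$ and the funnel has half-width at least $K$. Continue through $(\xi_t-1,o_t)$ and $(\xi_t+1,o_t)$ for $t=1,\dots,\nu$, then to $(x_1,y)$ and to $X$. All segments are permitted and flat, so the length is $d_1$.

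The second route passes through $(\zeta_k-1,T)$, $(x_2,T)$ and $(x_3,\rho)$. It stays above $U$ until it reaches the tip of $U$. Its last segment lies in $Q$ and is flat because $x_3-x\ge c(\rho+1)$. The other segments are flat as well, so the length is $d_2$.

*Lower bound.* Take any permitted path from $E_{k,j}$ to $X$. Let $Y$ be its first point with abscissa $x_2$.

**Case a:** The height of $Y$ has absolute value at least $T$. Then the vertical variation is at least

$$\min\{2T-h-y,\ 2T+h+y\}=2T-h-y.$$

After $Y$ the path must reach abscissa $x_1$ or $x_3$, since otherwise it would cross the interior of $U$ or $U'$. As $x_2-x_1\ge x_3$, its horizontal variation is at least

$$x-x_E+2\min\{x_2-x_1,\ x_3-x\}=2x_3-x-x_E.$$

So the length is at least $d_2$.

**Case b:** The height of $Y$ has absolute value less than $T$. Let $Z=(x_0,y_Z)$ be the last point before $Y$ with abscissa $x_0$. Between $Z$ and $Y$ the path stays in the open strip between $x_0$ and $x_2$, where it cannot cross $H$ or $H'$. It therefore runs inside the funnel, and $|y_Z|\le K$.

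Before $Z$ the path has abscissa $\zeta_k$ at some height that is at most $k$ or at least $T$. In the first case its vertical variation up to $Z$ is at least $h-k+|k-y_Z|$. In the second case it is at least

$$2T-h-K\ \ge\ h+K\ \ge\ h-k+|k-y_Z|$$

by (3). After $Z$ the path reaches the abscissas $\xi_1,\dots,\xi_\nu$ in this order, at heights outside $J_1,\dots,J_\nu$. By the triangle inequality its total vertical variation is at least $h-k+A_k(y)$. Its horizontal variation is at least $x-x_E$, so the length is at least $d_1$. □

It remains to choose the weights.

**Theorem 1** *Let $\gamma$ be a block norm, let $a_1,\dots,a_p\in[-1,1]^r$ and let $q\ge1$. There are a configuration with $M=O(qr)$ and $P=O(pr^2)$, points $X_{ij}\in F$ and a number $\kappa>0$ with the following property. For all $b_1,\dots,b_q\in[-1,1]^r$ there are positive weights $w$ and a number $C$ such that*

$$f_w(X_{ij})=C+\kappa\langle a_i,b_j\rangle\qquad(1\le i\le p,\ 1\le j\le q),$$
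$$z^*(w)=C+\kappa\min\Big\{0,\ \min_{i,j}\langle a_i,b_j\rangle\Big\}.$$

*The constants in the bounds on $M$ and $P$ are absolute.*

**Proof:** Use the configuration above. Put $\kappa=4\tau$ and $X_{ij}=(4j,y_i)$, where we also allow $i=0$.

*The weights.* For $1\le j\le q$ define

$$(\beta_1(j),\dots,\beta_K(j))=(b_j,-b_j,1,-1),\qquad\beta_0(j)=0,$$

and $\alpha_k(j)=\beta_k(j)-\beta_{k-1}(j)\in[-2,2]$ for $1\le k\le K$. Put $\alpha_k(0)=\alpha_k(q+1)=0$. Give $E_{\pm k,j}$ the weight

$$w_{\pm k,j}=5\pm\big(\alpha_k(j)-\alpha_k(j+1)\big)\in[1,9].$$

For each $j$ these $2K$ weights add up to $10K$. Furthermore,

$$W_{\pm k}(j):=\sum_{j'=j}^q w_{\pm k,j'}=5(q+1-j)\pm\alpha_k(j)\qquad(0\le j\le q).\tag{4}$$

Each local facility gets weight $5K$. Each anchor gets weight $\overline W=20K(q+1)$, the total weight of the remote and local facilities.

*Reduction to $l_1$.* Let $g$ be the objective function for the same configuration and weights under the norm $l_1$. By (1), $f_w\ge g$ on $F$. At the points $X_{ij}$ equality holds. For the remote facilities this follows from Lemma 5. The other facilities lie in $Q$ and have odd abscissas and heights in $[0,\eta]$. Since $c\eta\le1$, they are joined to $X_{ij}$ by permitted flat segments. It thus suffices to evaluate $g(X_{ij})$ and to show that one of these points minimizes $g$.

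*Reduction to $R$.* Let $X\in F$ have $l_1$ barrier distance $d$ from $R$, attained at $X'\in R$. The remote and local facilities contribute at most $\overline Wd$ more at $X'$ than at $X$.

The two distances to the anchors add up to $4q-2+\eta$ at $X'$. If $d\le4q$, then $X$ lies in the convex set $Q$, and their sum at $X$ is larger by exactly $2d$. If $d>4q$, their sum at $X$ is at least $2d$, so it is larger by at least $d$. In both cases $g(X)\ge g(X')$.

*Reduction to columns.* By (4) we have $W_k(0)=W_{-k}(0)$, so the terms $\operatorname{sgn}(k)\,y$ of Lemma 5 cancel. On $R$ this leaves

$$g(x,y)=C+\sum_{j=0}^q\Big(10K\max\{|x-\theta_j|,1\}+\sum_k w_{k,j}\min\{x-\theta_j+e_k(y),\ \theta_j-x\}\Big),$$

where $k$ runs through all types and

$$C=\sum_{k,j}w_{k,j}C_{k,j}+5K(q+1)\eta+\overline W(4q-2+\eta).$$

For fixed $y$, the expression for $g$ is concave in $x$ on each interval $[\theta_j-1,\theta_j+1]$. Hence the minimum over $R$ is attained in one of the columns $|x-4j|\le1$, $1\le j\le q$.

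*The values in a column.* In column $j$ we have $|x-\theta_{j'}|\ge1$ for all $j'$. Since $|e_k|\le2$, the inner minimum is attained by its first term for $j'\ge j$ and by its second term for $j'<j$. All terms in $x$ cancel, and

$$g(x,y)=C+g_j(y),\qquad g_j(y)=\sum_kW_k(j)\,e_k(y).$$

Let $\lambda>0$. By (4), the slope of $g_j$ is

$$2\sum_{k=1}^\lambda W_k(j)=10\lambda(q+1-j)+2\beta_\lambda(j)\quad\text{on label }\lambda,$$
$$-2\sum_{k=1}^\lambda W_{-k}(j)=-10\lambda(q+1-j)+2\beta_\lambda(j)\quad\text{on label }-\lambda.$$

So $g_j$ is concave over each move $(\lambda,t)$ and changes there by $\kappa t\beta_\lambda(j)$. Its minimum is therefore attained at an endpoint of a move.

The first move of block $i$ adds $\kappa r$. The next $r$ moves replace $\kappa\langle a_{i-1},b_j\rangle$ by $\kappa\langle a_i,b_j\rangle$, one coordinate at a time. The last move subtracts $\kappa r$. Hence $g_j(y_i)=\kappa\langle a_i,b_j\rangle$.

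At every other endpoint of a move the value is $\kappa(r+\langle a,b_j\rangle)$ for some $a\in[-1,1]^r$. This is at least $0=g_j(y_0)$. So $g_j$ attains its minimum at one of $y_0,\dots,y_p$, and the theorem follows. □

## 4 Lower bounds for barrier problems with block norms

In Theorem 1 all $q$ columns share the same barriers, but the weights control each column separately. A linear formulation has to pay for each column separately as well.

**Theorem 2** *There is a function $\psi(n)=2^{O(\sqrt{\log n}\,\log\log n)}=n^{o(1)}$ with the following property. For every block norm, all sufficiently large $P_0$ and all $M_0\ge\psi(P_0)$, there is a configuration with $M\le M_0$ and $P\le P_0$ for which every linear formulation has size at least*

$$M_0P_0/\psi(P_0).$$

**Proof:** Let $S$ be the $p\times p$ matrix of Lemma 2 and let $r$ be its rank. After multiplying $S$ by a positive number, we can write $S_{il}=\langle a_i,a'_l\rangle$ with $a_i,a'_l\in[-1,1]^r$. Take the configuration of Theorem 1 for $a_1,\dots,a_p$ and $q$.

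For each pair $(l,j)$, let $w^{lj}$ be the weights obtained from $b_j=a'_l$ and $b_{j'}=0$ for $j'\ne j$. All inner products are nonnegative, so Theorem 1 gives

$$f_{w^{lj}}(X_{ij'})-z^*(w^{lj})=\begin{cases}\kappa S_{il}&j'=j\\0&j'\ne j.\end{cases}$$

This matrix is block diagonal with $q$ copies of $\kappa S$. A nonnegative rank-one summand cannot have positive entries in two diagonal blocks, since it would then have one outside the diagonal blocks. The nonnegative rank is therefore $q\operatorname{rank}_+S$. By Lemma 1, every linear formulation has size

$$s\ge q\operatorname{rank}_+S-M.\tag{5}$$

We now choose $p$ and $q$. Let $c_1$ be an absolute constant with $M\le c_1qr$ and $P\le c_1pr^2$. By Lemma 2 there is $\varphi=2^{O(\sqrt{\log P_0}\,\log\log P_0)}$ such that $\operatorname{rank}_+S\ge rp/\varphi$ for all large $p\le P_0$. Since $\operatorname{rank}_+S\le p$, this also gives $r\le\varphi$. Put

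$$\psi(P_0)=8c_1^2\varphi^3,\qquad p=\Big\lfloor\frac{P_0}{c_1\varphi^2}\Big\rfloor,\qquad q=\Big\lfloor\frac{M_0}{c_1r}\Big\rfloor\ge1.$$

Then $M\le M_0$ and $P\le P_0$. For large $P_0$, (5) yields

$$s\ge\frac{qrp}{\varphi}-M_0\ge\frac{M_0P_0}{4c_1^2\varphi^3}-M_0\ge\frac{M_0P_0}{\psi(P_0)}.$$

□

Taking $M_0=P_0=\lfloor n/2\rfloor$ and comparing with the grid of [7] determines the exponent.

**Corollary 1** *Fix any block norm. Over all configurations with $M+P\le n$, the worst-case size of a smallest linear formulation is $O(n^2)$ and at least $n^{2-o(1)}$.*

The bound carries over to a class of algorithms. A *min-sum scheme* for a configuration is a finite sequence of functions of $w$ whose last member equals $z^*(w)$ for all positive $w$. Each member must be

- a linear form in $w$ with arbitrary real coefficients,
- a nonnegative linear combination of earlier members, or
- the minimum of two earlier members.

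The construction line algorithm of [7] is such a scheme, because the objective value at a grid point is linear in $w$. So is the barrier-free $l_1$ method that minimizes over each coordinate separately, which needs fewer than $2M$ minima.

**Corollary 2** *Every min-sum scheme for the configuration of Theorem 2 contains at least $M_0P_0/(2\psi(P_0))$ minima.*

**Proof:** We use the passage from dynamic to linear programs of Martin, Rardin and Campbell 1990 [11]. Introduce a variable $v_g$ for each member $g$. A combination $g=\sum_h\alpha_hh$ passes the amount $\alpha_hv_g$ to $h$. A minimum $g$ splits $v_g$ into two new nonnegative variables and passes one to each argument. Require $v_g=1$ for the last member. For every other member, require that $v_g$ equal the total passed to it. These conditions force all $v_g\ge0$.

Minimize $\sum v_g\,g(w)$, where the sum runs over the members of the first kind. Substituting the members from last to first shows that this sum is at least $z^*(w)$. Equality holds if each minimum passes everything to a smallest argument. We obtain a linear formulation with two inequalities per minimum, and Theorem 2 applies. □

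For arbitrary algorithms, Theorem 1 gives a reduction. The *orthogonal vectors problem* (see Williams 2005 [13]) asks whether two lists of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair with one vector from each list. We use the word RAM, and the barrier problems have rational data of $O(\log n)$ bits.

**Theorem 3** *Fix a block norm with rational extreme points. Suppose that, for some $\varepsilon>0$, every configuration can be preprocessed in time polynomial in $n=M+P$ so that $z^*(w)$ can then be computed for any given weights in time $O(n^{2-\varepsilon})$. Then the orthogonal vectors problem can be solved in time $N^{2-\varepsilon'}d^{O(1)}$ for some $\varepsilon'>0$.*

**Proof:** Assume $\varepsilon\le1$, and let preprocessing take time $O(n^\chi)$ with $\chi\ge2$. Append a coordinate $1$ to the vectors of the first list and a coordinate $-1$ to those of the second, so that $r=d+1$. Split both lists into groups of size $p=q=\lceil N^{1/\chi}\rceil$, repeating vectors if necessary.

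For each group of the first list, build and preprocess the configuration of Theorem 1. It has $n=O(pr^2)$ and is constructed with $O(pr^2)$ operations. In the coordinates of Lemma 3, all its points have polynomially bounded entries that are integer multiples of $\tau$.

For each pair of groups, compute $w$ and $C$ and ask for $z^*(w)$. The weights are integers. The answer is $C-\kappa$ if the original vectors of the two groups contain an orthogonal pair, and $C$ otherwise. The total time is

$$\big((N/p)\,p^\chi+(N/p)^2p^{2-\varepsilon}\big)\,d^{O(1)}=N^{2-\varepsilon/\chi}d^{O(1)}.$$

□

The orthogonal vectors conjecture asserts that no such algorithm exists. Several related hypotheses, including the strong exponential time hypothesis, have recently been reported refuted (see the account in [3]). We therefore state Theorem 3 only as a reduction. Theorem 2 and its corollaries use no hypothesis of this kind.

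## 5 Conclusion and future research

For every fixed block norm, convex barriers raise the worst-case size of exact linear formulations of the Weber problem from linear to $n^{2-o(1)}$. Neither pruning the grid of [7] independently of the weights, nor adding auxiliary variables, nor using a min-sum scheme can lower the exponent two.

The bounds do not match in every parameter. When $M$ and $P$ have different polynomial orders, a gap remains between our bound of about $MP$ and the upper bound $O((M+P)^2)$. The construction uses only one pair of opposite fundamental directions, so it does not decide whether linear formulations need the factor $\delta^2$.

For the Manhattan metric, all barriers in the construction except four triangles are axis-parallel rectangles. It would be interesting to know whether pairwise disjoint axis-parallel rectangles alone admit subquadratic formulations. Semidefinite formulations of barrier problems are a further open topic.
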